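# Near-Optimal Batch Selection in Game Trees with Chance Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which leaves of a game tree should be measured, in one batch, before a move is chosen. The objective is the *batch value of perfect information* (BVPI) of Shperberg, Shimony and Felner, minus measurement costs. Leaves have independent, explicitly given finite distributions, and unmeasured leaves are valued at their means. We give a deterministic additive approximation scheme for trees of MAX, MIN and CHANCE nodes of any depth and branching factor, with arbitrary costs and a hard budget. For every fixed $\eta>0$, it comes within $\epsilon$ times the utility span of the optimum in time $N^{O(\epsilon^{-1-\eta})}$, where $N$ is the input size. The exponent is nearly optimal: time $f(\epsilon)N^{o(1/\epsilon)}$ is impossible under the Exponential Time Hypothesis.

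## 1 INTRODUCTION

Rational metareasoning directs a search toward the computations that are expected to improve the final decision most [Russell and Wefald, 1991; Hay *et al.*, 2012]. In a game tree, a single computation is often worthless, because several leaves must change together before the preferred move changes. Shperberg *et al.* [2017] therefore defined the BVPI of an arbitrary set of leaves. They identified two obstacles to using it: evaluating one set, and searching the exponentially many sets. For the first they gave an additive approximation algorithm. For the second they proposed heuristics without guarantees.

This paper addresses the second obstacle. Greedy selection fails because the objective is not submodular. Dynamic programming must summarize a whole distribution at each node, and the node types make conflicting demands on the summary. MAX and MIN nodes amplify small errors in probabilities, while CHANCE nodes accumulate small errors in values.

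We show that the optimal batch can nevertheless be approximated to any fixed additive accuracy in polynomial time. First, we restructure the tree and introduce a discrepancy between distributions that controls both kinds of error (Section 3). Second, we show that polynomially many distributions per node suffice to preserve it (Section 4). The main difficulty is a long path of CHANCE nodes, along which even a tiny loss per node is too much. A convexity argument lets these nodes cancel the loss entirely. The resulting algorithm (Section 5) also handles noisy measurements with finitely many outcomes. Finally, we prove a nearly matching conditional lower bound, and show that multiplicative approximation is NP-hard (Section 6).

## 2 BACKGROUND

### 2.1 BATCH INFORMATION GATHERING IN TREES

We use the model of [Shperberg *et al.*, 2017]. A tree $T$ has MAX, MIN and CHANCE nodes, and its root is a MAX node. Each leaf $v$ has a measurement cost $C(v)\ge0$ and a finitely supported utility distribution $P_v$ on $[U_{min},U_{max}]$. Leaves are independent, all numbers are rational, and $N$ is the length of the explicit input.

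For a set $S$ of leaves, the value $U_S(v)$ of a leaf is drawn from $P_v$ if $v\in S$, and equals the mean of $P_v$ otherwise. An internal node takes the maximum, minimum or weighted average of its children. Let $\alpha$ be a best child of the root when nothing is measured, and let $U_S(\beta)$ be the maximum over the other children. Then

$$BVPI(S)=E\big[(U_S(\beta)-U_S(\alpha))_+\big],$$

where $t_+=\max(t,0)$. The *batch selection problem* is to maximize the net BVPI, $BVPI(S)-\sum_{v\in S}C(v)$, subject to an optional budget on the total cost.

**Example 1.** *A MAX node over $n$ measured leaves, each equal to 1 with probability $1/n$ and 0 otherwise, has mean above $1/2$. Changing each probability by $1/n$ makes the mean 0. Probabilities may thus need about $\log n$ bits. Also, rounding errors in values can add up over $\log n$ levels of CHANCE nodes, which calls for about $(\log n)/\epsilon$ distinct values. Direct discretization therefore gives tables of size $n^{\Theta((\log n)/\epsilon)}$, even for balanced trees.*

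### 2.2 KNOWN GUARANTEES

Batch selection is NP-hard already for one-level trees, where submodularity holds only in special cases [Shperberg and Shimony, 2017]. Krause and Guestrin [2009] optimize value of information in chain graphical models, and prove hardness for polytrees. Sezener and Dayan [2020] prove one-step and asymptotic optimality of greedy rules in search trees.

Approximation schemes are known for choosing independent random variables that feed a single sum [Li and Deshpande, 2011] or a single maximum [Chen *et al.*, 2016; Segev and Singla, 2021]. The closest algorithm to ours is that of Radovilsky and Shimony [2008], who combine and prune tables of partial solutions in restricted tree-shaped Bayesian networks. We use the same outline. In their setting, however, a constant number of parameters describes a partial solution. Cohen *et al.* [2015] trim the support of a distribution in order to evaluate a fixed MAX-SUM tree. We know of no earlier approximation scheme for batch selection in expecti-mini-max trees.

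## 3 NEAR-OPTIMAL BATCH SELECTION

**Theorem 1.** *Fix $\eta>0$. Given a batch selection instance and $\epsilon\in(0,1)$, a deterministic algorithm finds, in time $N^{O(\epsilon^{-1-\eta})}$, a set within the budget whose net BVPI is at least the optimum minus $\epsilon(U_{max}-U_{min})$.*

We prove a stronger statement. Give each of the $n$ leaves of a tree an explicit *menu* of options, each consisting of a cost and a finite distribution on $[0,1]$. A *plan* $\sigma$ picks one option per leaf. It has total cost $C(\sigma)$, and drawing the leaves independently gives a root value $U_\sigma$.

**Theorem 2.** *Fix $\eta>0$. Given a tree with menus and $\epsilon,\delta\in(0,1/2]$, a deterministic algorithm outputs, in time $N^{O(1)}(n/\delta)^{O(\epsilon^{-1-\eta})}$, a list of plans. Each listed plan $\tau$ comes with the distribution of a variable $V_\tau\ge0$ that is stochastically dominated by $U_\tau$. For every plan $\sigma$, some listed $\tau$ satisfies $C(\tau)\le C(\sigma)$ and*

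$$P(U_\sigma>x+\epsilon)\le P(V_\tau>x)+\delta\quad\text{for all }x. \tag{1}$$

Proof of Theorem 1: Normalize utilities to $[0,1]$, and scale costs and budget accordingly. Each leaf has two options, measured and unmeasured. The value $1-U_S(\alpha)$ is computed by the subtree of $\alpha$ with complemented leaves and with MAX and MIN exchanged. Hence

$$M_S=\max\Big\{\tfrac12,\ \tfrac12U_S(\beta)+\tfrac12\big(1-U_S(\alpha)\big)\Big\}$$

is the root value of a tree with menus, and $BVPI(S)=2E[M_S]-1$.

Apply Theorem 2 with parameters $\eta/2$, $\epsilon/4$ and $\delta=\epsilon/4$. Integrating Eq. 1 shows that an optimal $S$ has a listed $\tau$ of no greater cost with $E[V_\tau]\ge E[M_S]-\epsilon/2$. Return the listed plan within the budget that maximizes $2E[V_\tau]-1-C(\tau)$. This quantity is a lower bound on its net BVPI, and is within $\epsilon$ of the optimum. The time bound follows from $\log(1/\epsilon)=O(\epsilon^{-\eta/2})$. □

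An option can also represent a given number of noisy rollouts, through the distribution of the posterior mean of the leaf. For independent leaves with explicit finite menus, Theorem 2 thus gives an additive scheme for the *static* value of computation of [Sezener and Dayan, 2020]. One list serves all budgets.

**Conventions for proving Theorem 2.** Fix an integer $p\ge5$ with $2/p\le\eta$. Constants in $O(\cdot)$ depend only on $p$, and $\log$ is base 2. We may assume that $1/\epsilon$ is an integer, that $T$ is binary, and that all CHANCE probabilities lie in $(0,1)$. Let $\Lambda$ be the smallest power of 4 with

$$\Lambda\ge c\,\epsilon^{-1}\log(n/\delta),$$

for a sufficiently large constant $c$. **Multiply all utilities by $\Lambda$**, so that values lie in $[0,\Lambda]$.

### 3.1 RESTRUCTURING THE TREE

We partially balance $T$, in the spirit of [Brent, 1974]. The nodes of the new tree $\tilde T$ carry numbers or intervals, and use four operations:

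- $\mathrm{AVG}_w(a,b)=(1-w)a+wb$.
- $\mathrm{CLAMP}(a,[L,H])=\min(H,\max(L,a))$.
- $\mathrm{WRAP}(z)$, which is $[z,\Lambda]$ or $[0,z]$. Clamping to it takes the maximum or minimum with $z$, respectively.
- $\mathrm{JOIN}([L,H],K)=[\mathrm{CLAMP}(L,K),\mathrm{CLAMP}(H,K)]$. Clamping to it is the same as clamping to $[L,H]$ and then to $K$.

At each internal node of $T$, call a child with the most leaves *heavy* and the other child *light* [Sleator and Tarjan, 1983]. Heavy edges form disjoint paths, and any root-to-leaf path has at most $\log n$ light edges.

Divide the internal nodes of each heavy path into *segments*, from the top down. Close a segment as soon as the product of the heavy-child probabilities of its CHANCE nodes is at most $1-1/\Lambda$. The lowest segment may end without meeting this condition. Replace a segment whose input from below is $a$ by

$$\mathrm{CLAMP}(\mathrm{AVG}_w(a,A),K).$$

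Here $a\mapsto\mathrm{AVG}_w(a,A)$ is the composition of its CHANCE nodes, so $A$ is a weighted average of their light children. Clamping to $K$ is the composition of its MAX and MIN nodes, in their original order. An empty part is omitted.

Compute $A$ by a binary tree of AVG nodes, and $K$ by a binary tree of JOIN nodes over wrapped light children. To shape these two trees, we use the following result of Gilbert and Moore [1959]: for positive weights $s_i$, one can efficiently build an ordered binary tree whose $i$th leaf has depth at most $\log(\sum_js_j/s_i)+2$. The weight of a light child is its number of leaves.

Call the light children, and the AVG and JOIN nodes of these two trees, *side nodes*. Call the output of a segment a *link node* if another segment lies above it on the same heavy path. That segment met the closing condition, so **every link node is the first argument of an $\mathrm{AVG}_w$ with $w\ge1/\Lambda$**.

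**Lemma 1.** *For all leaf values in $[0,\Lambda]$, the root values of $T$ and $\tilde T$ differ by at most $\log n$. Every root-to-leaf path of $\tilde T$ has at most $4\log n$ side nodes.*

Proof: Increasing affine maps distribute over maximum and minimum. We can therefore move all CHANCE nodes of a segment below its other nodes without changing its output, provided that we replace the light input $z$ of each MAX or MIN node by $\pi z+(1-\pi)y$. Here $y\in[0,\Lambda]$, and $\pi$ is the product of the heavy-child probabilities of the CHANCE nodes above that node in the segment. The segment was still open at that node, so $\pi>1-1/\Lambda$, and the replacement differs from $z$ by less than 1.

Consequently, the error at the output of a segment is at most the larger of two quantities: the error of its input from below, and one plus the largest error of a light child. The error thus grows only on light edges, which proves the first claim.

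Suppose a path leaves a heavy path whose top has $s'$ leaves for a light child with $s$ leaves. It meets at most $\log(s'/s)+3$ side nodes in doing so. The logarithms telescope, and there are at most $\log n$ terms. □

### 3.2 COMPARING DISTRIBUTIONS

Write $G_X(t)=P(X>t)$. For variables $X,Y$ in $[0,\Lambda]$, define

$$F_{X,Y}(u,x)=e^{u-x}\big(G_X(u)-G_Y(x)\big)_+,\qquad D(X,Y)=\Big(\iint_{\mathbb R^2}F_{X,Y}^p\,du\,dx\Big)^{1/p}.$$

The discrepancy $D$ measures how far $Y$ falls short of $X$. Like the Lévy distance, it trades errors in value against errors in probability. Here the rate of exchange is exponential.

**Lemma 2.**

*(a) $G_X(u)-G_Y(x)\le3D(X,Y)e^{x-u}$ for all $u,x$.*

*(b) If $X\le Y$, then $D(X,Y)\le1$.*

*(c) Rounding $Y$ down to a multiple of $1/n$ multiplies $D(X,Y)$ by at most $e^{1/n}$.*

*(d) If $X$ is independent of the random interval $[L,H]$, and $Y$ of $[L',H']$, then*

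$$D\big(\mathrm{CLAMP}(X,[L,H]),\mathrm{CLAMP}(Y,[L',H'])\big)\le D(X,Y)+D(L,L')+D(H,H').$$

Proof: (a) The difference $G_X(u')-G_Y(x')$ is at least $G_X(u)-G_Y(x)$ on the quadrant $u'\le u$, $x'\ge x$. Integrating there gives $D^p\ge F_{X,Y}(u,x)^p/p^2$, and $p^{2/p}\le3$.

(b) Here $F_{X,Y}^p\le e^{p(u-x)}P(u<X\le x)$, which has integral $1/p^2$.

(c) The rounded variable $Y'$ satisfies $F_{X,Y'}(u,x)\le e^{1/n}F_{X,Y}(u,x+1/n)$.

(d) By independence,

$$G_{\mathrm{CLAMP}(X,[L,H])}=(1-G_X)G_L+G_XG_H. \tag{2}$$

Let $g,l,h$ be $G_X,G_L,G_H$ at $u$, and let $g',l',h'$ be $G_Y,G_{L'},G_{H'}$ at $x$. The difference of the two instances of Eq. 2 is

$$(g-g')(h-l)+(1-g')(l-l')+g'(h-h').$$

This is at most $(g-g')_++(l-l')_++(h-h')_+$. Apply Minkowski's inequality. □

We will compare the algorithm with a slightly weakened version of an arbitrary plan, obtained by applying

$$\psi(t)=(1-\epsilon)t+\epsilon t^2/\Lambda$$

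to the value of every node. This is an increasing bijection of $[0,\Lambda]$, with $t-\epsilon\Lambda/4\le\psi(t)\le t$. It commutes with CLAMP, WRAP and JOIN. At AVG nodes its strict convexity creates slack, which we measure by

$$\theta(t)=\frac{\epsilon}{16}\min\{1,t^2/\Lambda^2\}.$$

**Lemma 3.** *Let $X_1,X_2,Y_1,Y_2$ be independent variables in $[0,\Lambda]$, let $0<w<1$, and put*

$$X=\psi\big(\mathrm{AVG}_w(\psi^{-1}(X_1),\psi^{-1}(X_2))\big),\qquad Y=\mathrm{AVG}_w(Y_1,Y_2).$$

*(a) $D(X,Y)\le D(X_1,Y_1)+D(X_2,Y_2)$.*

*(b) Suppose $w\ge1/\Lambda$. Let $u_0,x_0$ be medians of $X_2,Y_2$, and let $\rho=\max(|u-u_0|,|x-x_0|)$. Then*

$$D(X,Y)\le\Big[\Big(1-\frac1{2\Lambda}\Big)\iint\Big(1-\frac{\theta(\rho)}8\Big)F_{X_1,Y_1}^p\,du\,dx\Big]^{1/p}+D(X_2,Y_2).$$

Proof: We prove (b) first. Abbreviate $F_i=F_{X_i,Y_i}$, $D=D(X,Y)$ and $D_2=D(X_2,Y_2)$. The map $\phi(t)=t+\theta(t)$ fixes 0 and has slope within $1/(16\Lambda)$ of 1. Hence $\theta(t)$ and $\theta(\phi(t))$ are within a factor 4 of each other.

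Put $d=X_1-X_2$. The quadratic form of $\psi$ and the bound $\psi'\le2$ give

$$X\le X_2+(1-w)\Big(d-\frac{\epsilon wd^2}{4\Lambda}\Big)\le X_2+(1-w)\big(d-4\theta(d)\big).$$

Since $\phi^{-1}(d)=d-\theta(\phi^{-1}(d))\ge d-4\theta(d)$, we obtain

$$X\le g(X_1,X_2),\qquad\text{where } g(a,b)=b+(1-w)\phi^{-1}(a-b).$$

The function $g$ is an increasing bijection of $\mathbb R$ in each argument. Its slope in $b$ lies in $(0,1)$, because $\phi'\ge1-1/(16\Lambda)>1-w$.

Set $z=u-x$. We bound $e^z[P(g(X_1,X_2)>u)-P(Y>x)]$ by replacing the two variables one at a time, in both orders.

*First order.* Use the intermediate probability $P((1-w)Y_1+w(X_2-z)>x)$. Condition on $X_2$ in the first difference, and on $Y_1$ in the second. This gives

$$F_{X,Y}(u,x)\le E\big[e^{-\theta(t)}F_1(u',x')\big]+E\big[F_2(x''+z,x'')\big],$$

where

$$t=\frac{u-X_2}{1-w},\quad u'=X_2+\phi(t),\quad x'=X_2+t-z,\quad x''=\frac{x-(1-w)Y_1}{w}.$$

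The second term has $L^p$ norm at most $D_2$, since $dx\,dz=w\,dx''\,dz$. For the first term,

$$du\,dz=\frac{1-w}{\phi'(t)}\,du'\,dx'\le\Big(1-\frac1{2\Lambda}\Big)du'\,dx',$$

and $p\,\theta(t)\ge\theta(u'-X_2)$. For fixed $u'$, we have $|u'-X_2|\ge|u'-u_0|$ with probability at least $1/2$. Using $e^{-s}\le1-s/2$ on $[0,1]$, we get $E[e^{-\theta(u'-X_2)}]\le1-\theta(u'-u_0)/4$. The inequalities of Minkowski and Jensen now yield

$$(D-D_2)_+^p\le\Big(1-\frac1{2\Lambda}\Big)\iint\Big(1-\frac{\theta(u-u_0)}4\Big)F_1^p. \tag{3}$$

*Second order.* Use the intermediate probability $P(g(X_1,Y_2+z)>u)$. Condition on $X_1$ in the first difference, and on $Y_2$ in the second. This gives

$$F_{X,Y}(u,x)\le E\big[F_2(u'',u''-z)\big]+E\big[e^{-\theta(t)}F_1(u',x')\big],$$

where now

$$g(X_1,u'')=u,\quad t=\frac{x-Y_2}{1-w},\quad u'=Y_2+z+\phi(t),\quad x'=Y_2+t.$$

The first term has norm at most $D_2$, since $du\le du''$. In the second, $dx\,dz=(1-w)\,dx'\,du'$ and $t=x'-Y_2$. The same median argument gives Eq. 3 with $\theta(x-x_0)$ in place of $\theta(u-u_0)$. Averaging the two inequalities proves (b).

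For (a), convexity of $\psi$ gives $X\le(1-w)X_1+wX_2$. Run the first-order argument with $\theta$ replaced by 0. The two Jacobians are then $1-w$ and $w$, both at most 1. □

## 4 PRUNING SETS OF PLANS

### 4.1 PROFILES

The discrepancy depends on $Y$ only through functions of the following kind. For an integer $r\ge1$, an *$r$-profile* is a function

$$W(s)=1+\int(s-a)_+^p\,d\mu(a),\qquad s\in[0,1],$$

where $\mu$ is a finitely supported measure on $[0,\infty)$ of mass at most $2^r$. We count profiles by adaptive piecewise-polynomial approximation, a method going back to [Birman and Solomyak, 1967]. What matters is that the exponent below is linear in $r$.

**Lemma 4.** *For $\gamma\in(0,1]$, the $r$-profiles can be partitioned into $\exp(O(r\gamma^{-2/p}))$ classes so that $\hat W\le(1+\gamma)W$ whenever $W$ and $\hat W$ share a class.*

Proof: For each integer $i\ge1$, mark the first $s\in[0,1]$ with $\mu[0,s]\ge2^i$, if there is one. For each $j\ge1$, likewise mark the first $s$ with $W(s)\ge2^j$. There are $m\le2r$ marks, counted with multiplicity. Sort them as $s_1\le\dots\le s_m$, and put $s_0=0$, $s_{m+1}=1$. Let $i_k,j_k$ count the marks of each kind among the first $k$, and put

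$$d_k=2^{(j_k-i_k)/p}.$$

Consecutive $d_k$ are within a factor 2. On $[s_k,s_{k+1}]$ we have $2^{j_k}\le W(s)\le2^{j_k+1}$ and $\mu[0,s)\le2^{i_k+1}$.

This interval has length at most $2d_k$. If $i_k=0$, this holds because $d_k\ge1$. Otherwise it follows from $W(s_{k+1})\ge2^{i_k}(s_{k+1}-s_k)^p$. On the same interval, Hölder's inequality gives, for $1\le q\le p$ (almost everywhere when $q=p$),

$$0\le W^{(q)}(s)\le p!\,W(s)^{1-q/p}\mu[0,s)^{q/p}\le2\,p!\,2^{j_k}d_k^{-q}. \tag{4}$$

Thus the functions $f_k(t)=2^{-j_k}W(s_k+t(s_{k+1}-s_k))$ on $[0,1]$ have all derivatives of orders $0,\dots,p$ bounded by a constant. Classify $W$ by the following record:

1. the sequence $(i_k,j_k)$;
2. the integers $\lfloor s_k/(\gamma d_k)\rfloor$, for $1\le k\le m$;
3. the derivatives of orders $0,\dots,p-1$ of each $f_k$ at $\lceil\gamma^{-1/p}\rceil+1$ equally spaced points, rounded to multiples of $\gamma$.

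Item 1 takes $O(r)$ bits. Given item 1 and the preceding integer of item 2, the point $s_k$ is confined to an interval of length $6d_k$, so its integer has $O(1/\gamma)$ possible values. The whole record therefore takes $O(r\gamma^{-1/p}\log(2/\gamma))=O(r\gamma^{-2/p})$ bits.

Suppose $W$ and $\hat W$ have the same record. Let $s$ lie in the $k$th interval of $\hat W$, and let $s'$ have the same relative position in the $k$th interval of $W$. Item 2 gives $|s-s'|\le2\gamma d_k$. Item 3 and Taylor's theorem give $W(s')\ge\hat W(s)-O(\gamma)2^{j_k}$. Convexity of $W$ and Eq. 4 at $s'$ give $W(s)\ge W(s')-O(\gamma)2^{j_k}$. As $\hat W(s)\ge2^{j_k}$, we conclude that $W\ge(1-O(\gamma))\hat W$. Dividing $\gamma$ by a constant completes the proof. □

The algorithm keeps a table of *entries* at each node. An entry consists of a plan for the leaves below the node, its cost, and a distribution on the multiples of $1/n$ in $[0,\Lambda]$. At an interval node it has one distribution per endpoint. Algorithm 1 prunes a table, given some profiles $W_1,W_2,\dots$ for each entry and tolerances $\gamma_1,\gamma_2,\dots$.

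Algorithm 1: PRUNE

```
Kept ← ∅
foreach entry e, in order of increasing cost do
    if no e' in Kept has W_i[e'] ≤ (1+γ_i)·W_i[e] on [0,1] for all i then
        add e to Kept
return Kept
```

Every entry has a kept *substitute* of no greater cost, whose profiles exceed its own by at most the given tolerances. No two kept entries agree on all their classes, so Lemma 4 bounds their number.

The profiles below have rational atoms, with weights that are integrals of exponentials. To implement PRUNE, approximate each weight by a rational within a factor $1+\gamma_i/4$, and use tolerance $\gamma_i/4$. This preserves the guarantee, since $(1+\gamma_i/4)^3\le1+\gamma_i$. Each comparison is then a sign test for a rational piecewise polynomial of degree $p$, which takes polynomial time.

### 4.2 UNIFORM PRUNING

**Lemma 5.** *A table can be pruned to $2^{O(\Lambda)}$ entries so that every entry $Y$ has a substitute $Y'$ of no greater cost with the following property. For all $X$ and $B\ge1$, if $D(X,Y)\le B$, then $D(X,Y')\le2B$. At an interval node this holds for both endpoints at once.*

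Proof: Run PRUNE with tolerance 1 on the $O(\Lambda)$-profile

$$W_Y(s)=1+\int_0^\infty e^{p(\Lambda-x)}(s-G_Y(x))_+^p\,dx,$$

using one profile per endpoint at an interval node. Since $F_{X,Y}$ vanishes unless $u<\Lambda$ and $x\ge0$,

$$D(X,Y)^p+\frac1p=\int_{-\infty}^{\Lambda}e^{p(u-\Lambda)}W_Y(G_X(u))\,du.$$

So $W_{Y'}\le2W_Y$ implies $D(X,Y')^p\le2B^p+1/p\le(2B)^p$. □

### 4.3 FOCUSED PRUNING

A factor 2 is affordable at side nodes, by Lemma 1. It is not affordable at link nodes, since a path may contain many of them. There we use the slack of Lemma 3(b), which requires high accuracy only near the two medians.

**Lemma 6.** *A table at a link node can be pruned to $Q=\exp(O(\Lambda\epsilon^{-2/p}))$ entries, in time polynomial in $Q$ and the size of the table, so that the following holds. Let $X$ be any variable in $[0,\Lambda]$, and let $Y$ be an entry with $D(X,Y)\le B$, where $1\le B\le e^\Lambda$. Let $u_0,x_0\in[0,\Lambda]$, with $x_0$ a multiple of $1/n$, and put $\rho=\max(|u-u_0|,|x-x_0|)$. Then some kept $Y'$ of no greater cost satisfies*

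$$\iint\Big(1-\frac{\theta(\rho)}8\Big)F_{X,Y'}^p\,du\,dx\le\Big(1+\frac1{2\Lambda}\Big)B^p.$$

Proof: Use the radii $r=\sqrt\Lambda,\,2\sqrt\Lambda,\,4\sqrt\Lambda,\dots,2\Lambda$ and the tolerances

$$\gamma_r=\theta(r/2)/8=\epsilon r^2/(512\Lambda^2).$$

Partition the square $\rho\le2\Lambda$ into *cells* $I\times J$. The central square $\rho\le\sqrt\Lambda$ is one cell, of radius $\sqrt\Lambda$. For each larger radius $r$, the ring $r/2<\rho\le r$ consists of two cells of radius $r$:

$$\{r/2<|u-u_0|\le r\}\times\{|x-x_0|\le r/2\},\qquad\{|u-u_0|\le r\}\times\{r/2<|x-x_0|\le r\}.$$

The sets $J$ do not depend on $u_0$.

*The procedure.* Enumerate all triples $(x_0,\Delta,s_0)$, where $\Delta$ is a power of 2 in $[e^{-\Lambda},6e^{2\Lambda}]$ and $s_0\in[0,1]$ is a multiple of $\Delta$. There are $2^{O(\Lambda)}$ triples. Put $\Delta_r=8^r\Delta$, and call an entry *admissible* for a triple if

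$$G_Y(x_0+r)\ge s_0-\Delta_r\quad\text{for all radii }r. \tag{5}$$

Give each admissible entry one profile for each cell $I\times J$, of radius $r$:

$$W_Y(t)=1+e^{2pr}\int_Je^{p(x_0-x)}\left(\frac{\big(s_0-\Delta_r+3\Delta_rt-G_Y(x)\big)_+}{\Delta}\right)^pdx.$$

By Eq. 5 its atoms are nonnegative, and their total weight is $2^{O(r)}$. So it is an $O(r)$-profile. Run PRUNE on the admissible entries with tolerances $\gamma_r$, and keep the union of the results over all triples.

By Lemma 4, the logarithm of the number of entries kept per triple is

$$O\Big(\sum_rr\gamma_r^{-2/p}\Big)=O\Big(\epsilon^{-2/p}\Lambda^{4/p}\sum_rr^{1-4/p}\Big)=O(\Lambda\epsilon^{-2/p}),$$

because $p\ge5$ and the radii grow geometrically.

*A suitable triple.* Given $X,Y,B,u_0,x_0$, choose $\Delta$ between $3Be^{x_0-u_0}$ and $6Be^{x_0-u_0}$. For any radii $r,r'$, Lemma 2(a) gives

$$G_X(u_0-r')-G_Y(x_0+r)\le\Delta e^{r+r'}\le\Delta_r+\Delta_{r'}.$$

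Let $s_0$ be $\max_{r'}(G_X(u_0-r')-\Delta_{r'})_+$, rounded down to a multiple of $\Delta$. Then $Y$ is admissible, and

$$G_X(u_0-r)\le s_0+2\Delta_r\quad\text{for all radii }r. \tag{6}$$

Let $Y'$ be the substitute for $Y$ under this triple.

*The error.* Fix a cell $I\times J$ of radius $r$. For $u\in I$, put $t(u)=(G_X(u)-s_0+\Delta_r)_+/(3\Delta_r)$, which lies in $[0,1]$ by Eq. 6. For $Y$, and equally for $Y'$,

$$\int_JF_{X,Y}(u,x)^p\,dx=e^{p(u-x_0)}\Delta^pe^{-2pr}\big(W_Y(t(u))-1\big).$$

(When $t(u)=0$, both sides vanish by Eq. 5.) Use $W_{Y'}-1\le(1+\gamma_r)(W_Y-1)+\gamma_r$, and integrate over $I\subseteq(-\infty,u_0+r]$:

$$\iint_{I\times J}F_{X,Y'}^p\le(1+\gamma_r)\iint_{I\times J}F_{X,Y}^p+(6Be^{-r})^p.$$

On a ring, $1-\theta(\rho)/8\le1-\gamma_r$, which cancels the factor $1+\gamma_r$. On the central square, $\gamma_r\le1/(4\Lambda)$. Outside all cells, $F_{X,Y'}$ vanishes unless $u<-\Lambda$ and $x\ge0$, or $u<\Lambda$ and $x>2\Lambda$. This region contributes at most $e^{-p\Lambda}$. The integral in the lemma is therefore at most

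$$\Big(1+\frac1{4\Lambda}\Big)B^p+4\big(6Be^{-\sqrt\Lambda}\big)^p+e^{-p\Lambda}.$$

For $c$ large enough, this is at most $(1+\frac1{2\Lambda})B^p$. □

## 5 THE SELECTION ALGORITHM

Algorithm 2 evaluates $\tilde T$ with the value of every leaf and AVG node rounded down to a multiple of $1/n$. Each entry stores the exact distribution of this rounded computation under its plan.

Algorithm 2: Batch Selection

```
build the restructured tree
foreach node v, from the leaves up do
    if v is a leaf then Table[v] ← its options, rounded down
    else Table[v] ← all combinations of one entry per child
    if v is a side node then prune Table[v] by Lemma 5
    if v is a link node then prune Table[v] by Lemma 6
return Table[root]
```

Proof of Theorem 2:

*Running time.* AVG nodes use convolution followed by rounding. CLAMP and JOIN nodes use Eq. 2, which needs only the marginals of the endpoints. The product of the denominators of the input probabilities is a common denominator for all stored probabilities, so these have polynomial length. Each segment combines a pruned table or a leaf menu with at most two pruned tables. Hence every table has at most $NQ^3$ entries, and the time is

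$$N^{O(1)}\exp\big(O(\Lambda\epsilon^{-2/p})\big)=N^{O(1)}(n/\delta)^{O(\epsilon^{-1-\eta})}.$$

*Invariant.* Fix a plan $\sigma$. Let $X_v$ be $\psi$ applied to the unrounded value of $v$ in $\tilde T$ under $\sigma$. For an interval, apply $\psi$ to both endpoints. Define numbers $B_v$ by starting from 1 at each leaf and adding over children, with three extra factors:

- $e^{1/n}$ at each rounding;
- 2 at each side node;
- 2 whenever an interval node is used as an argument.

A path has at most $n$ roundings and at most $4\log n$ side nodes, and it has no more interval nodes than side nodes. Thus $1\le B_v\le e\,n\,4^{4\log n}\le3n^9\le e^\Lambda$.

We claim that the table of $v$ has an entry $Y$ with $D(X_v,Y)\le B_v$, whose cost is at most that of $\sigma$ below $v$. At an interval node, the bound holds for both endpoints. At a link node, the claim refers to the table *before* pruning.

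We argue by induction. Lemma 2(b) handles leaves and the constant endpoint of a WRAP node, and Lemma 2(c) handles rounding. Lemma 2(d) handles CLAMP and JOIN, Lemma 5 handles pruning at side nodes, and Lemma 3(a) handles AVG nodes with no link child.

It remains to treat an AVG node whose first child is a link node. Index its children by 1 and 2. First choose the entry $Y_2$ given by induction. Let $u_0$ be a median of $X_2$, and let $x_0$ be a median of $Y_2$ in its support. Apply Lemma 6 to the first child with these medians and $B=B_1$, obtaining a kept entry $Y_1'$. Since $w\ge1/\Lambda$, Lemma 3(b) bounds the discrepancy of the combined entry, before rounding, by

$$\Big[\Big(1-\frac1{2\Lambda}\Big)\Big(1+\frac1{2\Lambda}\Big)\Big]^{1/p}B_1+B_2\le B_1+B_2.$$

This proves the claim.

*Accuracy.* Let $\ell=\lceil\log n\rceil$. For each root entry, with plan $\tau$ and distribution $Y$, output $V_\tau=(Y-\ell)_+$. Rounding only lowers values, so Lemma 1 shows that $U_\tau$ dominates $V_\tau$. Lemma 1 also gives $X_{root}\ge U_\sigma-\ell-\epsilon\Lambda/4$. Put $z=\ln(9n^9/\delta)$. For the entry supplied by the invariant, Lemma 2(a) gives

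$$P\big(U_\sigma>x+2\ell+z+\epsilon\Lambda/4\big)\le P(X_{root}>x+\ell+z)\le P(V_\tau>x)+\delta.$$

For $c$ large enough, $2\ell+z\le3\epsilon\Lambda/4$. Dividing utilities by $\Lambda$ gives Eq. 1. □

## 6 LIMITS OF BATCH SELECTION

The Exponential Time Hypothesis (ETH) implies that, for some $\kappa>0$, 3-SAT cannot be decided in time $O(2^{\kappa m})$, where $m$ is the number of variables plus clauses [Impagliazzo *et al.*, 2001].

**Theorem 3.** *Under ETH, the guarantee of Theorem 1 cannot be achieved in time $f(\epsilon)N^{o(1/\epsilon)}$, for any function $f$. Also, for some constant $c'>0$, it is NP-hard to approximate the maximum BVPI within a factor $2^{N^{c'}}$. Both statements hold with zero costs, no budget, and at most one CHANCE node on each root-to-leaf path.*

Proof: We encode a formula as $k$ linear equations, test them with one CHANCE node, and amplify the outcome.

*Equations.* Introduce a 0/1 unknown for each literal, and two slack unknowns for each clause. Require complementary literals to sum to 1, and the literals and slacks of each clause to sum to 3. These $m$ equations in $2m$ unknowns are solvable exactly when the formula is satisfiable. No left side exceeds 5.

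For a parameter $k\le m$, form $k$ groups of at most $\lceil m/k\rceil$ equations, and pack each group into one equation in base 6. Then replace the $j$th equation by the sum of equations $j,\dots,k$. The result is an equivalent system

$$y_j:=\sum_{i=1}^{2m}a_{ij}x_i=b_j\qquad(j=1,\dots,k),$$

with $R\ge a_{i1}\ge\dots\ge a_{ik}\ge0$ and $0\le b_j\le R$, where $R=k6^{\lceil m/k\rceil}$.

*The gadget.* Put $q=1/(8m)$, $\zeta=q/(16kR)$ and $\lambda=1+\zeta$, so that $\lambda^R\le1+2\zeta R$. We use three kinds of leaves.

- An *item* $A_i$ takes integer values in $[-k,k]$. For $j=1,\dots,k$,
$$P(A_i\le-j)=\frac{(1-q)(\lambda^{a_{ij}}-1)}q,\qquad P(A_i\ge j)=\frac{1-\lambda^{-a_{ij}}}q.$$
These numbers are nonincreasing in $j$ and at most $1/(8k)$. So they define a distribution, and $|E[A_i]|\le1/8$.
- A *coin* equals $2k$ with a probability of at most $1/4$, called its bias, and equals $-2k$ otherwise. Its mean is at most $-k$.
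- The leaf $\Theta$ equals $j-\frac12$ with probability $\lambda^{-b_j}(1-q)^{-2m}/(16k)$, and $-j+\frac12$ with probability $\lambda^{b_j}/(16k)$, for $j=1,\dots,k$. These probabilities sum to some $\pi\le1/4$. Otherwise $\Theta=-2k$. Its mean is at most $-5k/4$.

Let $Z=\max_i\min(A_i,C_i)$, where the $C_i$ are coins of bias $q$. The gadget is a CHANCE node with value $(Z+\Theta)/2$. Say that a node *succeeds* when its value is positive.

Whatever is measured, $Z\le k$, and $Z$ is either at most $-k$ or within $1/8$ of an integer. The value of $\Theta$ is either at most $-5k/4$ or a half-integer in $(-k,k)$. So the value of the gadget always has magnitude at least $1/8$.

The gadget never succeeds if $\Theta$ is unmeasured, and never succeeds through a branch with an unmeasured coin. To maximize the success probability, we may thus measure $\Theta$ and all coins. Let $x_i$ indicate whether $A_i$ is measured. Then

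$$P(Z<-j+\tfrac12)=(1-q)^{2m}\lambda^{y_j},\qquad P(Z<j-\tfrac12)=\lambda^{-y_j},$$

and the success probability is

$$\pi-\frac1{16k}\sum_{j=1}^k\big(\lambda^{y_j-b_j}+\lambda^{b_j-y_j}\big).$$

This equals $s^*=\pi-1/8$ if $x$ solves the system. Otherwise it is at most $s^*-\Gamma$, where $\Gamma=\zeta^2/(16k\lambda)$.

*Amplification.* Let $\xi=(\sqrt5-1)/2$. Take the MAX of the gadget and four new coins of bias $q'$. Since $0\le s^*\le1/8$, bisection finds a rational $q'\le1/4$ with

$$\xi\le1-(1-s^*)(1-q')^4\le\xi+\Gamma/8.$$

The best success probability is now at least $\xi$ for a satisfiable formula. For an unsatisfiable one it is at most $\xi-\Gamma/8$, because $(1-q')^4>1/4$.

Next use the amplifier of Valiant [1984]: repeatedly replace the tree by a MAX of two MINs over four independent copies. The copies can be optimized separately, so one round maps the best success probability $s$ to $h(s)=1-(1-s^2)^2$. The function $h$ is increasing, $h(\xi)=\xi$, $h(1/2)=7/16$, and $h'\ge3/2$ on $[1/2,\xi]$. After $O(\log(1/\Gamma))$ rounds, the best success probability is at least $\xi$ or at most $1/2$, according to satisfiability.

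Let $\alpha$ be a constant leaf 0, and let $\beta$ be the MIN of the amplified tree and a constant leaf $1/8$. With nothing measured, $\beta$ is negative, so $\alpha$ is the best move. For every $S$, $BVPI(S)$ is one eighth of the success probability, and can be computed exactly in polynomial time. The utility span is $4k$, and the instance has size $N=(mk6^{m/k})^{O(1)}$.

Take $\epsilon=1/(300k)$. Since $4k\epsilon<(\xi-\frac12)/8$, a set with the guarantee of Theorem 1 has BVPI above $1/16$ exactly when the formula is satisfiable. For a sufficiently large fixed $k$, time $f(\epsilon)N^{o(1/\epsilon)}$ would thus decide 3-SAT in time $O(2^{\kappa m})$, contrary to ETH.

For the second statement take $k=m$, so that the instance has polynomial size $N_0$. Since $h(s)\le2s^2$, a further $t+1$ rounds reduce the success probability in the unsatisfiable case to at most $(7/8)^{2^t}$. In the satisfiable case it stays at least $\xi$. With $t=\lceil\log N_0\rceil$, the size remains polynomial in $N_0$ and the ratio is $2^{\Omega(N_0)}$. □

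## 7 CONCLUSION

For independent leaves with explicit finite distributions, a batch with nearly optimal net BVPI can be found in polynomial time at every fixed additive accuracy, whatever the shape of the tree. Under ETH, the exponent must grow essentially as $1/\epsilon$, and our algorithm matches this up to an arbitrarily small power of $1/\epsilon$.

The result concerns worst-case complexity. The tables are far too large for use inside a real-time search, and we report no experiments. Our analysis also covers neither sequential measurement nor the *dynamic* value of computation of [Sezener and Dayan, 2020], in which unmeasured leaves remain random during the backup. The latter is a natural next question, since a subtree would then be described by a distribution over distributions.
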